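# Limits of the Alignment Phenomenon: Misaligned Minima of Arbitrarily Wide Students in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

In planar teacher-student networks, a suitable activation can force every local minimum of a wide student to match the teacher. We show that this stops at input dimension three. We consider two-layer networks with Gaussian inputs, squared population loss, unit hidden directions and positive output weights. The activation may be any continuous, piecewise smooth function whose derivatives grow at most exponentially, other than a polynomial of degree at most four. For every such activation and every $d\ge3$, we construct one finite teacher for which students of all sufficiently large widths have a spurious local minimum. At this minimum no student neuron is aligned with any teacher neuron, although all neurons lie in an arbitrarily narrow cone. For activations with a kink, six teacher neurons suffice. In particular, the recent theorem that a linear skip connection removes spurious minima for planar ReLU teachers cannot be extended by even one dimension.

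## 1 Introduction

A student network that is wider than its teacher often recovers the teacher neuron by neuron. The paper *Analysis of Alignment Phenomenon in Simple Teacher-student Networks with Finite Width* (Anonymous) observes this for a teacher with five neurons. For one ReLU teacher neuron in the plane, it proves alignment in several cases, including that of students in a half-plane. It reduces the remaining cases to sign conditions on the kernel, which it calls an *angular distance (AD) function*, and proposes AD functions as a general tool. Each activation has its own AD function, so this raises a question: *For which activations, and in which dimensions, do all local minima of wide students align with every teacher?*

In the plane, the answer depends on the activation. Zimmermann et al. (2026) give a counterexample for ReLU. They also prove that the absolute value, or equivalently ReLU with a linear skip connection, has no spurious minima with non-negative output weights once the student is as wide as the teacher.

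We show that this dependence disappears in higher dimensions. Take Gaussian inputs, unit hidden directions and positive output weights. Call an activation admissible if it is continuous and piecewise smooth, has derivatives of at most exponential growth, and is not a polynomial of degree at most four. *For $d\ge 3$, every admissible activation has a teacher with misaligned local minima at all large widths.* This covers ReLU and its integer powers, leaky ReLU, the absolute value, ELU, GELU, softplus and tanh.

The bound $d\ge3$ is optimal, by the planar theorem for the absolute value. Our neurons can be placed in any open cone, so no half-space condition restores alignment.

We cluster all neurons near one direction and pass to a limit that depends only on the order of smoothness of the activation. Three mechanisms then appear:

- for a kink, an explicit configuration of two triangles;
- for a smooth activation, a polynomial of odd degree with many local minima at level zero;
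- for the intermediate orders, an exact screening property along lines.

These are existence results. The loss at our minima can be very small, and we make no claim about how often random initialization reaches them.

### 1.1 Related works

Convergence to the teacher is known for one teacher neuron (Xu and Du, 2023), and from small initial loss for the absolute value (Zhou et al., 2021). Safran and Shamir (2018) certified spurious ReLU minima by computer. Safran et al. (2021) gave conditions under which splitting a neuron turns such minima into saddles.

The closest work is Zimmermann et al. (2026). Their counterexample persists at all widths, but it is specific to ReLU and is removed by a skip connection. Their positive theorem assumes planar teacher directions. Logarajah et al. (2026) prove a related positive result for extended totally positive kernels. Other persistent minima use chosen labels on a finite sample (Ding et al., 2022), or a polynomial target and output weights of both signs (Huang et al., 2026).

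We borrow several ideas. The curvature criterion for splitting a neuron goes back to Fukumizu and Amari (2000); see also Ding et al. (2026) and Zimmermann et al. (2026). Clustered, or *flat*, limits of kernels lead to polynomials and to the splines of Duchon (1977); see Song et al. (2012), Poon and Peyré (2019), and Barthelmé and Usevich (2021). We prove the versions we need. Lemma 5.2 resembles the formula of Boggio (1905) for a ball, and the sign reversals we use are analogous to the failure of positivity for clamped plates (Duffin, 1949).

## 2 Preliminaries

Let $x\sim\mathcal N(0,I_d)$, with inner products taken in $L^2$. For $w\in\mathbb R^d\setminus\{0\}$, define the neuron
$$\varphi(w)=|w|\,\sigma\big(w^{\mathsf T}x/|w|\big).$$
Its direction is $w/|w|$ and its output weight is $|w|$. For ReLU, leaky ReLU and the absolute value, $\varphi(w)=\sigma(w^{\mathsf T}x)$. The kernel is
$$K(w,w')=\langle\varphi(w),\varphi(w')\rangle=|w||w'|f(\theta),$$
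where $\theta$ is the angle between $w$ and $w'$, and $f$ gives the AD function.

For teacher neurons $v_1,\dots,v_k$ and student neurons $w_1,\dots,w_m$, put
$$r=\sum_i\varphi(w_i)-\sum_j\varphi(v_j),\qquad l=\tfrac12\|r\|^2,\qquad V(w)=\langle r,\varphi(w)\rangle .$$
Two neurons are *aligned* if they have the same direction. For $m\ge k$ the minimum of $l$ is zero, so a local minimum with positive loss is spurious.

**Definition 2.1.** *(admissible activation)* A continuous $\sigma:\mathbb R\to\mathbb R$ is admissible if:

1. finitely many points cut $\mathbb R$ into closed intervals on each of which $\sigma$ is $C^\infty$;
2. each derivative grows at most exponentially;
3. $\sigma$ is not a polynomial of degree at most four.

Its *order* $p\ge1$ is the least integer such that $\sigma^{(p)}$ has a jump, with $p=\infty$ if there is none.

Some polynomials must be excluded: for $\sigma(z)=z$ the loss is convex.

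By dominated convergence, $\varphi$ is a $C^p$ map into $L^2$. For directions in a common open hemisphere, $K$ is $C^2$, even when $p=1$ (Lemma A.1). All our neurons lie in such a hemisphere. Thus $\nabla_{w_i}l=\nabla V(w_i)$, and
$$\nabla^2l\,[h,h]=\Big\|\sum_iD\varphi(w_i)h_i\Big\|^2+\sum_ih_i^{\mathsf T}\nabla^2V(w_i)h_i. \tag{1}$$
Homogeneity gives $\nabla^2V(w)w=0$.

Put $n=d-1$ and use the chart $u(y)=(1,y)/\sqrt{1+|y|^2}$, $y\in\mathbb R^n$. Let $\mathcal P_j$ denote the polynomials on $\mathbb R^n$ of degree at most $j$.

**Observation 2.2.** *Let $j=p$ if $p<\infty$, and $j=5$ otherwise. The vectors $e_\alpha=\partial^\alpha(\varphi\circ u)(0)/\alpha!$, $|\alpha|\le j$, are linearly independent.*

*Proof.* Some Hermite coefficient of $\sigma$ of degree $q\ge j$ is nonzero. The corresponding component of $\varphi(u)$ is isometric to a nonzero multiple of $u^{\otimes q}$. A combination of derivatives at $0$ that annihilates $\varphi\circ u$ therefore annihilates $P(y)(1+|y|^2)^{-q/2}$ for every $P\in\mathcal P_q$. These functions realize all Taylor polynomials of degree $j$, so the combination is zero. □

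**Definition 2.3.** *(trap)* A stationary point $(w_1,\dots,w_N)$ is a trap if $\nabla^2l$ is positive definite and $\nabla^2V(w_1)$ is positive definite on $w_1^\perp$.

**Lemma 2.4.** *(splitting lemma) A trap has positive loss and yields a local minimum with the same loss and directions at every width $m\ge N$. Traps persist under small perturbations of the teacher. By slightly splitting some teacher neurons, one can also ensure that no student neuron is aligned with a teacher neuron.*

*Proof.* The loss is positive because $V\not\equiv0$. Replace $w_1$ by $M=m-N+1$ copies of $w_1/M$, and perturb all neurons slightly. Let $z_1,\dots,z_M$ be the perturbed copies, and put
$$\bar w=\sum_a z_a,\qquad s_a=\frac{z_a\cdot w_1}{\bar w\cdot w_1}.$$
The $s_a$ are positive and sum to one. The points $z_a/s_a$ lie near $w_1$ in the hyperplane $\bar w+w_1^\perp$, and their weighted mean is $\bar w$.

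Let $\bar l$ and $\bar V$ belong to the network in which the copies are merged into $\bar w$. Expanding the square and using homogeneity gives
$$l\ge\bar l+\sum_as_a\bar V(z_a/s_a)-\bar V(\bar w).$$
Near $w_1$, the function $\bar V$ is $C^2$-close to $V$, hence convex on that hyperplane. Jensen's inequality gives $l\ge\bar l$, and $\bar l$ is at least the loss of the trap.

Persistence follows from the implicit function theorem. Finally, replace each teacher neuron $v$ that is aligned with a student by the pair $v/2\pm\xi$, where $\xi\perp v$ and $|\xi|=\epsilon$. The gradient of $l$ changes by $o(\epsilon)$ and its Hessian by $o(1)$. So the trap moves by $o(\epsilon)$, while these teacher directions move by order $\epsilon$. □

## 3 Failure of alignment and the basic case

**Theorem 3.1.** *Let $\sigma$ be admissible, let $d\ge3$, and let $U\subset S^{d-1}$ be open and nonempty. There are a finite teacher with directions in $U$, an integer $N$ and a number $l_*>0$ with the following property. For every $m\ge N$, the loss has a local minimum of value $l_*$ at which all student directions lie in $U$ and none is aligned with a teacher neuron. The same holds for all sufficiently close teachers, with $l_*$ depending on the teacher. Moreover:*

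1. *if $p=1$, one can take $N=4$ and six teacher neurons spanning three dimensions;*
2. *if $p=\infty$, one can take $N=d(d+1)/2$.*

**Corollary 3.2.** *For every $d\ge3$ there is a ReLU teacher with six neurons and positive output weights, spanning three dimensions, such that a ReLU student with a trainable linear skip connection has a spurious local minimum with positive output weights at every width $m\ge6$.*

*Proof.* Let $a$ be the skip vector. Since $\max(z,0)=|z|/2+z/2$, and even functions are orthogonal to linear ones, the loss equals
$$l_{|z|/2}(w)+\tfrac12\Big|a+\tfrac12\sum_iw_i-\tfrac12\sum_jv_j\Big|^2 .$$
Apply Theorem 3.1 to $|z|/2$, and choose $a$ to cancel the second term. Training output weights separately changes nothing, because a positive output weight can be absorbed continuously into $w_i$. □

By rotation invariance and Lemma 2.4, it suffices to construct traps with all directions arbitrarily close to $u(0)$. We treat $p=1$ in Subsection 3.2, $p=\infty$ in Section 4, and $2\le p<\infty$ in Section 5.

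### 3.1 Reduction to a flat model

Let $p<\infty$, and define on $\mathbb R^n$
$$\Phi(s,t)=(-1)^{p+1}|s-t|^{2p+1}.$$
We use functionals that are finite sums of derivatives, of order at most $p$, of compactly supported measures. We write $\lambda\Phi$ for the function $t\mapsto\lambda(\Phi(\cdot,t))$. If $\lambda$ annihilates $\mathcal P_p$, the generalized Fourier transform of $\Phi$ (Wendland, 2005, Chapter 8) gives
$$(\lambda\otimes\lambda)\Phi=C\int|\hat\lambda(\omega)|^2|\omega|^{-n-2p-1}\,d\omega,\qquad C>0. \tag{2}$$

For a finite set $Y$, let $\Lambda_Y$ be the span of the values and first derivatives at points of $Y$. Assume that $\Lambda_Y$ annihilates no nonzero element of $\mathcal P_p$. Let $T$ be a finite set disjoint from $Y$. By the positive definiteness in (2), there are unique $\lambda\in\Lambda_Y$ and $P\in\mathcal P_p$ such that
$$c=\lambda-\sum_{t\in T}\delta_t\ \text{ annihilates }\mathcal P_p,\qquad W=c\Phi+P\ \text{ is annihilated by }\Lambda_Y. \tag{3}$$

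**Definition 3.3.** *(flat trap)* The pair $(Y,T)$ is a flat trap if $\nabla^2W(y_1)\succ0$ at some $y_1\in Y$. For $p=1$ we also require that $y_1=0$, that $|Y|\ge2$, and that $Y,T$ are invariant under a group of orthogonal maps with no common nonzero fixed vector.

For $p=1$, the symmetry ensures that $\lambda$ contains no derivative at $0$. Hence $W$ is $C^2$ there.

**Theorem 3.4.** *Let $\sigma$ be admissible of order $p<\infty$, and let $(Y,T)$ be a flat trap. For all small $\delta>0$, and then all small $\epsilon>0$, the students $w_i=u(\delta y_i)$, $y_i\in Y$, form a trap for a teacher with neurons*
$$v_i=w_i-\epsilon h_i+o(\epsilon)\quad(y_i\in Y),\qquad \epsilon\,u(\delta t)\quad(t\in T).$$
*Here $h_i$ is determined by $\sum_iD\varphi(w_i)h_i=\lambda_\delta\big(\varphi(u(\delta\,\cdot))\big)$, where $\lambda_\delta\in\Lambda_Y$ tends to $\lambda$ as $\delta\to0$. The teacher inherits the orthogonal symmetries of $(Y,T)$.*

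The proof is in Appendix A.

### 3.2 Basic case with $p=1$

Here $\Phi(s,t)=|s-t|^3$. Let $\omega_1,\omega_2,\omega_3$ be unit vectors at mutual angles $2\pi/3$ in a plane of $\mathbb R^n$. Take
$$Y=\{0,\omega_1,\omega_2,\omega_3\},\qquad T=\{\tfrac53\omega_1,\tfrac53\omega_2,\tfrac53\omega_3\}.$$
These sets are invariant under the symmetries of the triangle and the orthogonal maps of the complement of its plane. Define
$$A(y,\rho)=\sum_j|y-\rho\omega_j|^3-3|y|^3-3\rho^3,$$
$$W(y)=\alpha A(y,1)+\beta\,\partial_\rho A(y,1)-A(y,\tfrac53).$$
This function has the form $c\Phi+P$, with $c$ annihilating $\mathcal P_1$. It vanishes at $0$ together with its gradient. By symmetry, (3) now only requires the value and the radial derivative to vanish at $\omega_1$.

For $s>0$,
$$A(s\omega_1,\rho)=|s-\rho|^3+2(s^2+s\rho+\rho^2)^{3/2}-3s^3-3\rho^3.$$
The two conditions are therefore
$$\begin{bmatrix}6\sqrt3-6&9\sqrt3-9\\9\sqrt3-9&15\sqrt3/2\end{bmatrix}\begin{bmatrix}\alpha\\\beta\end{bmatrix}=\begin{bmatrix}238/27\\46/3\end{bmatrix}.$$
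The determinant is $\Delta=117\sqrt3-189>0$, and
$$\alpha=\frac{1242-647\sqrt3}{9\Delta},\qquad\beta=\frac{114(\sqrt3-1)}{9\Delta}.$$

Let $\Pi$ be the projection onto the plane of the triangle. The Hessian of $|y-\rho\omega_j|^3$ at $0$ is $3\rho(I+\omega_j\omega_j^{\mathsf T})$. Hence
$$\nabla^2W(0)=9\big(\alpha+\beta-\tfrac53\big)\big(I+\tfrac12\Pi\big)=\frac{3963-2288\sqrt3}{\Delta}\big(I+\tfrac12\Pi\big).$$
This is positive definite, because $3963^2-3\cdot2288^2=537>0$. Theorem 3.4 gives a trap with four students and seven teacher neurons. By symmetry, the teacher lies in the three-dimensional span of the vectors $u(\delta t)$, $t\in T$.

The central teacher neuron can be removed. By symmetry, $v_1$ is a multiple of $w_1=u(0)$. The coefficient of $\delta_0$ in $\lambda$ is
$$3(1-\alpha)=\frac{1700\sqrt3-2943}{3\Delta}>0,$$
since $3\cdot1700^2-2943^2=8751$. Thus $w_1-v_1=sw_1$ with $0<s<1$. Delete $v_1$ and replace $w_1$ by $sw_1$. The residual is unchanged. In (1), the only change is that the positive semidefinite matrix $\nabla^2V(w_1)$ is multiplied by $1/s$, so we still have a trap.

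Since $\beta\ne0$, each of the other three $h_i$ has a component orthogonal to $w_i$. Hence no student is aligned with any of the six remaining teacher neurons. This proves Theorem 3.1 for $p=1$. □

## 4 Special case when the activation is smooth

**Theorem 4.1.** *If $\sigma$ is admissible, $p=\infty$ and $d\ge3$, there is a finite teacher with a trap of $d(d+1)/2$ students, with all directions arbitrarily close to $u(0)$.*

The proof rests on the following lemma. It needs $n\ge2$.

**Lemma 4.2.** *(quintic lemma) For every $n\ge2$ there are a set $Y\subset\mathbb R^n$ of $\binom{n+2}2$ points and a polynomial $P\in\mathcal P_5$ such that:*

1. *$P=0$, $\nabla P=0$ and $\nabla^2P\succ0$ on $Y$;*
2. *no nonzero non-negative polynomial in $\mathcal P_4$ vanishes on $Y$.*

*In particular, $\mathcal P_2$ interpolates arbitrary values on $Y$.*

*Proof.* The last statement follows by applying item 2 to squares and counting dimensions.

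For $n=2$, identify the plane with $\mathbb C$. Let $Y$ consist of $4$, $-3$ and their rotations by $\pm2\pi/3$. Put
$$P(z)=8|z|^4-162|z|^2+864-(|z|^2-11)\operatorname{Re}z^3.$$
On the real axis this equals $(z-4)^2(z+3)^2(6-z)$. The second derivative in the polar angle is $2880$ at $4$ and $486$ at $-3$. The first angular derivative and the mixed derivative vanish by reflection symmetry. This gives item 1.

A non-negative bivariate quartic is a sum of squares of quadratics (Hilbert, 1888). So for item 2 it suffices that no nonzero quadratic vanishes on $Y$. Under rotation by $2\pi/3$, complex-valued quadratics split into eigenspaces spanned by $\{1,|z|^2\}$, $\{z,\bar z^2\}$ and $\{\bar z,z^2\}$. Evaluation at $4$ and $-3$ is injective on each of them, which proves the claim.

Now suppose that $(Y,P)$ works in $\mathbb R^n$. Choose $y_1,\dots,y_{n+2}\in Y$ that affinely span $\mathbb R^n$, and $\gamma\ne0$ with $\sum\gamma_i=0$ and $\sum\gamma_iy_i=0$. Choose $Q\in\mathcal P_2$ with $Q(y_i)=\gamma_i$. On $\mathbb R^{n+1}$ consider
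$$P_\epsilon(y,z)=P(y)+z^2\big[(z-1)^2-2\epsilon(z-1)Q(y)+R(y)\big],\qquad R\in\mathcal P_2.$$
For small $\epsilon$ and $R$, item 1 holds on $Y\times\{0\}$, and there is a nondegenerate local minimum near each $(y_i,1)$.

At $\epsilon=0$, $R=0$, the derivative of these $n+2$ minimum values is zero in $\epsilon$. In $R$ it is the surjective map $R\mapsto(R(y_i))_i$. So some $R=O(\epsilon^2)$ makes all these values zero. The minima are then located at $(y_i,1+\epsilon\gamma_i)+O(\epsilon^2)$. They are affinely independent for small $\epsilon\neq0$, because the matrix with rows $(1,y_i,\gamma_i)$ is invertible. Add them to $Y\times\{0\}$, obtaining $\binom{n+3}2$ points.

A non-negative quartic vanishing on the new set vanishes on $\{z=0\}$ by induction. It is therefore $z^2$ times a non-negative quadratic. The zero set of this quadratic is an affine subspace containing $n+2$ affinely independent points, so the quadratic is zero. □

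*Proof of Theorem 4.1.* Let $\alpha,\beta$ range over multi-indices of degree at most five. By Taylor's theorem and Observation 2.2,
$$\varphi(u(\delta y))=\sum_\alpha\delta^{|\alpha|}\chi_\alpha(y,\delta)\,e_\alpha+\delta^6\eta(y,\delta).$$
Here $\chi$ and $\eta$ are smooth, including at $\delta=0$. We have $\chi_\alpha(y,0)=y^\alpha$, and $\eta$ is orthogonal to every $e_\alpha$. Let $M$ be the Gram matrix of the $e_\alpha$, and put
$$(S_\delta)_{\alpha\beta}=\delta^{10-|\alpha|-|\beta|}(M^{-1})_{\alpha\beta}.$$
This matrix is polynomial in $\delta$.

Take students $u(\delta y_i)$ and teacher neurons $b_ju(\delta t_j)$, and let $c=\sum_i\delta_{y_i}-\sum_jb_j\delta_{t_j}$. If a vector $a$ satisfies
$$c\big(\chi(\cdot,\delta)\big)=S_\delta a, \tag{4}$$
then $V(u(\delta y))=\delta^{10}W(y)$, where
$$W(y)=a\cdot\chi(y,\delta)+\delta^2\big\langle c(\eta(\cdot,\delta)),\eta(y,\delta)\big\rangle .$$
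The student is stationary if, in addition,
$$W(y_i)=0,\qquad\nabla W(y_i)=0\qquad\text{for all }i. \tag{5}$$

We first solve (4) and (5) at $\delta=0$. Take $Y=\{y_i\}$ from Lemma 4.2, and let $a$ be the coefficient vector of a small positive multiple of $P$. Then (5) holds.

Let $\mathcal C$ be the convex cone generated by the vectors $\chi(t,0)$, $t\notin Y$. Its dual cone consists of the non-negative polynomials in $\mathcal P_5$. These have degree at most four, since five is odd. By item 2 of the lemma, $\sum_i\chi(y_i,0)$ is strictly positive on every nonzero element of the dual cone. It therefore lies in the interior of $\mathcal C$, and so does $\sum_i\chi(y_i,0)-S_0a$ for small $a$.

An interior point of $\mathcal C$ is a strictly positive combination of finitely many generators that span the whole space. To see this, first subtract a small multiple of the sum of a basis of generators. This provides $t_j$ and $b_j>0$ solving (4).

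At this solution, the derivative of the system in $(a,(y_i),b)$ is block triangular and surjective:

- the values $W(y_i)$ depend to first order only on $a$, and can be prescribed by interpolation;
- the gradients can then be prescribed by moving the $y_i$, since the Hessians are invertible;
- equation (4) can then be corrected using $b$.

The implicit function theorem gives nearby solutions for small $\delta>0$, with $b_j>0$ and $\nabla^2W(y_i)\succ0$ for every $i$.

The second term in (1) is thus positive unless every $h_i$ is parallel to $w_i$. In that case the first term is positive for $h\neq0$, because the vectors $\chi(y_i,\delta)$, and hence the $\varphi(w_i)$, are linearly independent. So the student is a trap. □

## 5 Analysis of general case

**Theorem 5.1.** *For every $n\ge2$ and $2\le p<\infty$, there is a flat trap with $|T|=1$.*

We place the point of $T$ and the point $y_1$ on a line, with constraints between them that screen one from the other exactly. A small ring of further constraints around the line then couples them with the desired sign.

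### 5.1 Screening along a line

Let $\mathcal H$ be the completion, in the norm (2), of the functionals that annihilate $\mathcal P_p$. By (2), its elements are tempered distributions, and convergence in norm implies convergence as distributions.

Let $\Lambda$ be a space of functionals containing a basis $(\lambda_\alpha)$ dual to the monomials of $\mathcal P_p$. Put
$$\psi(t)=\delta_t-\sum_\alpha t^\alpha\lambda_\alpha\in\mathcal H.$$
This is a $C^p$ map, because $\Phi$ is $C^{2p}$. Let $\Pi_\Lambda$ be the orthogonal projection onto $(\Lambda\cap\mathcal H)^\perp$, and define
$$G_\Lambda(s,t)=\langle\Pi_\Lambda\psi(s),\psi(t)\rangle. \tag{6}$$
This does not depend on the choice of the $\lambda_\alpha\in\Lambda$. For $T=\{s\}$, the function in (3) is $W=-G_{\Lambda_Y}(s,\cdot)$.

**Lemma 5.2.** *(screening lemma) Let $G$ be the kernel (6) when $\Lambda$ is spanned by all derivatives of order at most $p$ at the origin. Then*
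$$G(s,t)=C_p\int_{|s-t|}^{|s|+|t|}\big(\zeta^2-|s-t|^2\big)^p\,d\zeta,\qquad C_p^{-1}=\int_0^1(1-\zeta^2)^p\,d\zeta. \tag{7}$$
*In coordinates $\mathbb R\times\mathbb R^{n-1}$, for $\rho,\tau>0$ and constants $C,C'>0$,*
$$G\big((\rho,0),(\tau,0)\big)=C\int_0^{\min(\rho,\tau)}(\rho-\xi)^p(\tau-\xi)^p\,d\xi, \tag{8}$$
$$G\big((\rho,z),(-\tau,z')\big)=C'\frac{(\rho\tau)^{p+1}}{\rho+\tau}\Big|\frac z\rho+\frac{z'}\tau\Big|^{2p+2}+O\big((|z|+|z'|)^{2p+4}\big). \tag{9}$$
*The left side of (9) is smooth near $z=z'=0$, so the expansion can be differentiated.*

*Proof.* Let $\tilde G$ be the right side of (7). Since the integrand is even in $\zeta$,
$$\tilde G(s,t)=\Phi(s,t)+C_p\big(E(s,t)+E(t,s)\big),$$
where
$$\begin{aligned}E(s,t)&=\frac12\int_{|s|-|t|}^{|s|+|t|}\big(\zeta^2-|s-t|^2\big)^p\,d\zeta\\&=\frac{|t|}2\int_{-1}^1\big(2\xi|s||t|+2s\cdot t-(1-\xi^2)|t|^2\big)^p\,d\xi .\end{aligned}$$
Odd powers of $|s|$ integrate to zero. So $E$ is a polynomial of degree at most $p$ in $s$. Its coefficients are smooth away from $0$ and homogeneous in $t$ of degree at least $p+1$, hence $C^p$. Therefore $\tilde G$ and $\Phi$ define the same inner product on $\mathcal H$.

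In (7), the interval has length at most $2|s|$ and the integrand is at most $(4|s||t|)^p$. Hence all $s$-derivatives of $\tilde G$ of order at most $p$ vanish at $s=0$, and likewise for $t$. It follows that $G(s,t)=(\psi(s)\otimes\psi(t))\tilde G=\tilde G(s,t)$.

Substituting $\zeta=\rho+\tau-2\xi$ gives (8). For (9), put $B=2(|s||t|+s\cdot t)$. Substituting $\zeta^2=|s-t|^2+B\xi$ gives
$$G(s,t)=\tfrac12C_pB^{p+1}\int_0^1\xi^p\big(|s-t|^2+B\xi\big)^{-1/2}d\xi .$$
Now use $B=\rho\tau\,|z/\rho+z'/\tau|^2+O((|z|+|z'|)^4)$. □

### 5.2 Proof of Theorem 5.1

Write points as $(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$, and set
$$s=(-2,0),\qquad a=(-1,0),\qquad b=(1,0),\qquad y_1=(2,0).$$
Let $\Lambda_0$ be spanned by all derivatives of order at most $p$ at $a$ and $b$, together with the value and first derivatives at $y_1$. This configuration is invariant under orthogonal maps of $z$. Below, $D$ is either $\partial_\xi^2$ or $\Delta_z$, evaluated at $y_1$.

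**Step 1: behaviour near the origin.** Define
$$g=G_{\Lambda_0}(s,\cdot),\qquad h_D(t)=D\,G_{\Lambda_0}(\cdot,t).$$
We claim that $Dg=0$, and that near the origin each of the three functions $g$, $h_{\partial_\xi^2}$, $h_{\Delta_z}$ is smooth and has the form
$$\gamma(\xi)|z|^j+O(|z|^{j+2}),\qquad\gamma(0)>0,\quad j\in\{2p,2p+2\}. \tag{10}$$

By (9), the function $G(s-a,\cdot-a)$ vanishes to order $2p+2$ on the axis to the right of $a$. So $\Lambda_0$ annihilates it. This means that $\psi(s)$, formed with the Taylor functionals at $a$, is already orthogonal to $\Lambda_0\cap\mathcal H$. Hence $g=G(s-a,\cdot-a)$, which proves both claims about $g$.

Next, form $\psi$ with the Taylor functionals at $b$. Choose $D'=D-\alpha\partial_\xi-\beta$, evaluated at $y_1$, so that $D'\psi$ is orthogonal to $\psi(y_1)$ and $\partial_\xi\psi(y_1)$. By symmetry it is also orthogonal to $\nabla_z\psi(y_1)$. By (9), the function $t\mapsto D'G(\cdot-b,t-b)$ vanishes to order at least $2p\geq p+1$ on the axis to the left of $b$. So $\Lambda_0$ annihilates it, and it equals $h_D$.

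For $D=\Delta_z$, differentiating (9) gives (10) with $j=2p$. The terms with $\alpha$ and $\beta$ contribute only at order $2p+2$.

For $D=\partial_\xi^2$, we obtain $j=2p+2$. The number $\gamma(0)$ is a positive multiple of $F''(1)-\alpha F'(1)-\beta F(1)$, where
$$F(\rho)=\frac{\rho^{p+1}}{\rho+1}=(p+1)\int_0^\rho(\rho-\xi)^p(1+\xi)^{-p-2}\,d\xi .$$
Put $Q(t)=p(p-1)-\alpha pt-\beta t^2$. Then $\gamma(0)$ is a positive multiple of
$$\int_0^1t^{2p-3}\,Q(t)\,H(t)\,dt,\qquad H(t)=t^{1-p}(2-t)^{-p-2}. \tag{11}$$
By (8), the two conditions defining $\alpha,\beta$ say that $Q$ is orthogonal to $1$ and $t$ for the weight $t^{2p-3}$ on $(0,1)$. Thus $Q$ has two simple roots in $(0,1)$. Since $Q(0)>0$, it is negative between them and positive outside.

The function $H$ is strictly convex, because its logarithm is. Subtract from $H$ its affine interpolant at the two roots. This leaves (11) unchanged and makes the integrand positive except at the roots. So $\gamma(0)>0$, and the claim is proved.

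**Step 2: adding a ring.** Let $Z_\eta=\{\xi=0,\ |z|=\eta\}$; for $n=2$ this is a pair of points. Define three functionals by
$$J_\eta(q)=\big(\operatorname{avg}q,\ \operatorname{avg}\partial_\xi q,\ \eta^{-1}\operatorname{avg}\partial_{|z|}q\big),$$
with averages taken over $Z_\eta$. Add them to $\Lambda_0$, call the resulting space $\Lambda$, and put $W=-G_\Lambda(s,\cdot)$. Let $\Sigma_\eta=(J_\eta\otimes J_\eta)G_{\Lambda_0}$.

The map $\psi$ is $C^2$ because $p\ge2$. As $\eta\to0$, $J_\eta$ therefore converges on $\psi$ to the value, $\partial_\xi$ and $\Delta_z/(n-1)$ at the origin. These functionals are independent modulo $\Lambda_0$. By (2), $\Sigma_\eta\to\Sigma_0\succ0$.

The formula for an orthogonal projection, together with $Dg=0$, gives
$$DW=J_\eta(g)^{\mathsf T}\,\Sigma_\eta^{-1}\,J_\eta(h_D).$$
For any function $q$ of the form (10),
$$J_\eta(q)=j\gamma(0)\eta^{j-2}\big((0,0,1)+O(\eta^2)\big).$$
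Since $(\Sigma_0^{-1})_{33}>0$, we get $DW>0$ for both choices of $D$ when $\eta$ is small. By symmetry,
$$\nabla^2W(y_1)=\operatorname{diag}\Big(\partial_\xi^2W,\ \frac{\Delta_zW}{n-1}I\Big)\succ0 .$$
Fix such an $\eta$.

**Step 3: passing to a finite set.** By (6), $\nabla^2W(y_1)$ is continuous under strong convergence of $\Pi_\Lambda$. We use this three times.

First, symmetry implies that $W$ and $\nabla W$ vanish on all of $Z_\eta$. So replacing $J_\eta$ by all values and first derivatives on $Z_\eta$ leaves $W$ unchanged. Along increasing finite subsets with dense union, the projections converge strongly. Hence some finite $Z\subset Z_\eta$ preserves $\nabla^2W(y_1)\succ0$. Put $\Lambda_1=\Lambda_0+\Lambda_Z$.

Second, obtain $\Lambda^\epsilon$ from $\Lambda_1$ by adding all values and first derivatives in the $\epsilon$-balls around $a$ and $b$. The closures of $\Lambda^\epsilon\cap\mathcal H$ decrease as $\epsilon\to0$. An element of their intersection is supported on $\{a,b,y_1\}\cup Z$, and has order at most one on $\{y_1\}\cup Z$. Finiteness of (2) at infinity bounds its order by $p$. Finiteness at zero makes it annihilate $\mathcal P_p$. So the intersection is $\Lambda_1\cap\mathcal H$, and the Hessian remains positive definite for some $\epsilon<1/2$.

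Third, fix this $\epsilon$ and choose the $\lambda_\alpha$ to be combinations of point values in the balls. Since $\psi$ is $C^p$, its derivatives at $a$ and $b$ are norm limits of difference quotients. Take increasing finite sets $Y$ consisting of $y_1$, $Z$, the supports of the $\lambda_\alpha$, and further points that become dense in the two balls. The union of the spaces $\Lambda_Y\cap\mathcal H$ is dense in $\Lambda^\epsilon\cap\mathcal H$. Hence $(Y,\{s\})$ is a flat trap for some such $Y$. □

Theorems 5.1 and 3.4, with Lemma 2.4, prove Theorem 3.1 for $2\le p<\infty$. All cases are now covered.

## 6 Conclusion

In the Gaussian model with unit directions and positive output weights, dimension two is the limit for alignment theorems that cover all teachers and all local minima. For $d\ge3$, every admissible activation has an open set of teachers with misaligned local minima at all large widths. Narrow cones do not remove these examples, and for ReLU neither does a linear skip connection. Positive results in higher dimensions must therefore restrict the teacher, the loss level or the initialization.

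We have not classified polynomial activations of degree at most four. We also do not know whether fewer than six teacher neurons can defeat the skip connection.

## References

Anonymous. Analysis of alignment phenomenon in simple teacher-student networks with finite width. Manuscript under double-blind review.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.

N. Bingham, C. Goldie, and J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

T. Boggio. Sulle funzioni di Green d'ordine m. *Rend. Circ. Mat. Palermo*, 1905.

T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.*, 2022.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

J. Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, 1977.

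R. Duffin. On a question of Hadamard concerning super-biharmonic functions. *J. Math. and Physics*, 1949.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.*, 1888.

L. Huang, L. Pang, T. Wang, and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

C. Poon and G. Peyré. Multidimensional sparse super-resolution. *SIAM J. Math. Anal.*, 2019.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. In *ICML*, 2018.

I. Safran, G. Yehudai, and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. In *COLT*, 2021.

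G. Song, J. Riddle, G. Fasshauer, and F. Hickernell. Multivariate interpolation with increasingly flat radial basis functions of finite smoothness. *Adv. Comput. Math.*, 2012.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

W. Xu and S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. In *COLT*, 2023.

M. Zhou, R. Ge, and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. In *COLT*, 2021.

J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Proof of Theorem 3.4

Throughout, $p<\infty$. Put $\varphi_\delta(y)=\varphi(u(\delta y))$ and $K_\delta(y,y')=\langle\varphi_\delta(y),\varphi_\delta(y')\rangle$.

**Lemma A.1.** *(expansion lemma) The kernel $K$ is smooth at non-parallel pairs and $C^{2p}$ near aligned pairs. There are a smooth function $S$ and a constant $C>0$ such that*
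$$K_\delta(y,y')=S(\delta y,\delta y')+C\delta^{2p+1}\big(\Phi(y,y')+o(1)\big).$$
*The error tends to zero locally in $C^{2p}$, and locally in $C^\infty$ off the diagonal.*

*Proof.* On unit vectors, $K(w,w')=\kappa(w\cdot w')$. Here $\kappa(t)=\sum_q\hat\sigma_q^2t^q$, where $\hat\sigma_q$ are the normalized Hermite coefficients. So $\kappa$ is analytic on $(-1,1)$, and all its derivatives are monotone on $[0,1)$.

Let $\gamma_t$ be the standard bivariate normal density with correlation $t$. Since $\partial_t\gamma_t=\partial_1\partial_2\gamma_t$, the derivative $\kappa^{(p+1)}(t)$ is the integral of $\gamma_t$ against $\sigma^{(p+1)}\otimes\sigma^{(p+1)}$. The distribution $\sigma^{(p+1)}$ is a function of at most exponential growth plus a nonzero finite sum $\sum_iJ_i\delta_{b_i}$. As $t\to1$, all contributions stay bounded except
$$\sum_iJ_i^2\gamma_t(b_i,b_i)=\sum_i\frac{J_i^2e^{-b_i^2/(1+t)}}{2\pi\sqrt{1-t^2}}.$$
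Thus $\kappa^{(p+1)}(t)\sim C_1(1-t)^{-1/2}$ with $C_1>0$.

A power-law asymptotic with nonzero exponent may be differentiated when the derivative is monotone (the monotone density theorem; Bingham et al., 1987, §1.7). Differentiating repeatedly, and also integrating $p+1$ times, we obtain
$$\kappa(1-s)=Q(s)+(-1)^{p+1}C_2s^{p+1/2}+R(s).$$
Here $Q$ is a polynomial, $C_2>0$, and $R^{(j)}(s)=o(s^{p+1/2-j})$ for all $j\ge0$.

Substitute $s=|\zeta|^2/2$, where $\zeta=w-w'$. The $j$-th derivatives of $\zeta\mapsto R(|\zeta|^2/2)$ are $o(|\zeta|^{2p+1-j})$. The lemma follows because $(u(\delta y)-u(\delta y'))/\delta\to(0,y-y')$ locally in $C^\infty$. □

**Lemma A.2.** *(flat limit lemma) Let $(Y,T)$ be a flat trap. For small $\delta$, the map $\mu\mapsto\mu(\varphi_\delta)$ is injective on $\Lambda_Y$. Choose $\lambda_\delta\in\Lambda_Y$ so that, for $c_\delta=\lambda_\delta-\sum_{t\in T}\delta_t$, the function $W_\delta=c_\delta K_\delta$ is annihilated by $\Lambda_Y$. Then $\lambda_\delta\to\lambda$, and*
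$$\delta^{-2p-1}\nabla^2W_\delta(y_1)\to C\,\nabla^2W(y_1).$$

*Proof.* Let $\mu,\mu'$ be finite combinations of point derivatives whose orders at any common point sum to at most $2p$. Suppose that $\mu$ annihilates $\mathcal P_p$. Lemma A.1 and Taylor expansion of $S$ give
$$(\mu\otimes\mu')K_\delta=C\delta^{2p+1}\big((\mu\otimes\mu')\Phi+o(1)\big)\quad\text{if $\mu'$ annihilates }\mathcal P_p, \tag{12}$$
$$(\mu\otimes\mu')K_\delta=O(\delta^{p+1+j})\quad\text{if $\mu'$ annihilates }\mathcal P_{j-1},\ 0\le j\le p. \tag{13}$$

Choose $\lambda_\alpha\in\Lambda_Y$ dual to the monomials of $\mathcal P_p$. For $p=1$, choose them supported at a point other than $y_1$. Complete them to a basis of $\Lambda_Y$ by functionals $\mu_i$ that annihilate $\mathcal P_p$. Consider the vectors
$$\delta^{-p-1/2}\mu_i(\varphi_\delta),\qquad\delta^{-|\alpha|}\lambda_\alpha(\varphi_\delta).$$
The second family converges to the independent vectors $e_\alpha$. The Gram matrix of the first family has a positive definite limit, by (12) and (2). The cross products are $O(\delta^{1/2})$, by (13). So the full Gram matrix has an invertible limit, which proves injectivity.

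The inner products of $\delta^{-p-1/2}c(\varphi_\delta)$ with all these vectors tend to zero. This follows from (12), (13) and $(c\otimes\mu_i)\Phi=\mu_i(W)=0$. Hence
$$c_\delta=c+\sum_io(1)\,\mu_i+\sum_\alpha o\big(\delta^{p+1/2-|\alpha|}\big)\lambda_\alpha. \tag{14}$$
In particular, $\lambda_\delta\to\lambda$.

Let $D$ be any second derivative at $y_1$, and put $\tilde D=D-\sum_\alpha D(y^\alpha)\lambda_\alpha$. This annihilates $\mathcal P_p$ and agrees with $D$ on both $W_\delta$ and $W$. By (12)–(14),
$$\delta^{-2p-1}DW_\delta=\delta^{-2p-1}(\tilde D\otimes c_\delta)K_\delta\longrightarrow C(\tilde D\otimes c)\Phi=C\,DW .$$
For $p\ge2$ the restriction on orders holds, since $2+1\le2p$. For $p=1$, neither $c$ nor $c_\delta$ contains a derivative at $y_1$, by symmetry. The same is then true of the first sum in (14), which lies in a fixed finite-dimensional space of such functionals. So the restriction holds again. □

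*Proof of Theorem 3.4.* Fix a small $\delta$, and put $w_i=u(\delta y_i)$. By homogeneity, the vectors $\mu(\varphi_\delta)$, $\mu\in\Lambda_Y$, span the same space as the partial derivatives of $\varphi$ at the $w_i$. By Lemma A.2, these derivatives have a positive definite Gram matrix $\Gamma$.

Keep the students fixed, and consider
$$r_\epsilon=\sum_i\varphi(w_i)-\sum_i\varphi(v_i)-\epsilon\sum_{t\in T}\varphi_\delta(t).$$
The stationarity equations $\langle r_\epsilon,D\varphi(w_i)\rangle=0$ are $C^1$ in $(v,\epsilon)$. They hold at $(w,0)$, where their derivative in $v$ is $-\Gamma$. The implicit function theorem gives a locally unique solution $v_i=w_i-\epsilon h_i+o(\epsilon)$. By uniqueness, it inherits all orthogonal symmetries of $(Y,T)$.

In $L^2$ we have
$$r_\epsilon/\epsilon\to\sum_iD\varphi(w_i)h_i-\sum_{t\in T}\varphi_\delta(t).$$
The limit is orthogonal to all the $D\varphi(w_i)$, so it equals $c_\delta(\varphi_\delta)$. This identifies the $h_i$.

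Moreover, $V(u(\delta\,\cdot))/\epsilon\to W_\delta$ in $C^2$ near $y_1$. For $p\ge2$ this holds because $\varphi$ is $C^2$. For $p=1$, symmetry makes $v_1$ a multiple of $w_1$. The pair $w_1,v_1$ therefore contributes a convergent scalar multiple of the $C^2$ function $K(\cdot,w_1)$. All other terms involve $K$ only where it is smooth.

By Lemma A.2, $\nabla^2V(w_1)$ is thus positive definite on $w_1^\perp$ for small $\epsilon>0$. Finally, the Hessian (1) tends to $\Gamma\succ0$ as $\epsilon\to0$. So the student is a trap. □
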